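\documentclass[onecolumn, draftclsnofoot]{IEEEtran}

\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Single machine slack due-window assignment and scheduling with concave deterioration and one maintenance activity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Slack due-window assignment with deteriorating jobs and at most one maintenance activity is known to be polynomially solvable when the jobs and the maintenance deteriorate linearly. We ask which other laws of deterioration keep the problem tractable. A job started at machine age $t$ takes $a_j+bg(t)$ time units, and a maintenance activity started at time $t$ takes $f(t)$ time units and resets the age. For all non-decreasing concave $g$ and $f$, we find an optimal sequence, maintenance position and due-windows with a number of arithmetic operations and function evaluations polynomial in the number of jobs. The method is an exact reduction to submodular minimization. We also prove a converse. For fixed continuous piecewise linear laws with rational coefficients, with $g$ strictly increasing, $f$ non-decreasing and $b$ part of the input, the problem is polynomially solvable if both laws are concave and NP-hard otherwise.
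\end{abstract}

\section{Introduction}
\label{sec1}

A supplier who quotes delivery intervals pays for missing them, and also for quoting intervals that are late or wide. Due-window assignment models this trade-off. Under the common due-window method all jobs share one interval \cite{liman}. Under the slack method, the interval of each job is shifted by its processing time \cite{oron}. With constant processing times, both problems are solved by computing a weight for every position and matching long jobs with small weights.

The same approach works when processing times grow linearly with time and a maintenance activity restores the machine. Mor and Mosheiov \cite{mor} combined slack due-windows with a rate-modifying activity. Cheng, Yang and Yang \cite{cyy} solved the common due-window problem with linearly deteriorating jobs and a linearly deteriorating maintenance activity. Rustogi and Strusevich \cite{rustogi} treated linear deterioration whose rate changes after each maintenance period. Our starting point is the paper of Cheng and Cheng \cite{source}. They solved the slack due-window problem with processing times $a_j+bt$ and at most one maintenance activity, of duration $\mu+\sigma t$, in $O(n^2\log n)$ time.

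The results we know for non-linear laws concern other objectives. For processing times $a_j+g(t)$ with $g$ non-decreasing and no maintenance, sorting the jobs by $a_j$ minimizes the makespan \cite{melnikov}, while a V-shaped $g$ makes that problem NP-hard \cite{sedding}. Maintenance durations given by a general non-decreasing function were studied in \cite{luo10,luo15}, for jobs that do not deteriorate and with a deadline on the maintenance.

Wear often slows down or saturates, and so does the time needed to repair it. We therefore ask whether the two linearity assumptions of \cite{source} are what makes the problem tractable. We have not seen this question raised before. Positional weights cannot answer it. Even for $g(t)=\min\{t,3\}$, the optimal sequence need not be V-shaped and is not determined by the ranking of the jobs (Section~\ref{sec6}).

We show that concavity is enough. Theorem~\ref{th1} solves the problem exactly for every pair of non-decreasing concave laws, with polynomially many operations and evaluations of the laws. The proof also extends the common due-window result of \cite{cyy} to such laws. The degree of the polynomial is high, so the algorithm of \cite{source} remains preferable in the linear case. Theorem~\ref{th2} gives the converse for rational piecewise linear laws with strictly increasing job deterioration: one increase of slope in either law makes the problem NP-hard.

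The main step is to list the jobs before the maintenance forwards and the jobs after it backwards. In this order the cost extends to a submodular function on a distributive lattice that contains all sequences, and concavity makes the extension exact. Several tools are borrowed. Our lattice is a simpler relative of the lattice of alternating sign matrices, which completes the Bruhat order on permutations \cite{lascoux} and whose convex hull projects onto the permutohedron \cite{striker}. The composition rule for submodular functions is classical \cite{topkis}, and its repeated use underlies the deep submodular functions of \cite{bilmes}. Our rounding step is the shifting operation of extremal set theory. The hardness proof pairs jobs in the manner of even-odd partition \cite{gtw}.

Section~\ref{sec2} defines the problem, Section~\ref{sec3} establishes its structure, and Section~\ref{sec4} gives the algorithm. Non-concave laws are treated in Section~\ref{sec5}. An example follows in Section~\ref{sec6}, and the last section lists the questions left open.

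\section{Model formulation}
\label{sec2}

One machine processes jobs $J_1,\dots,J_n$ without preemption, beginning no earlier than time zero. Their normal processing times are $a_1\geq\dots\geq a_n>0$, with sum $A$. At most one maintenance activity is performed, between two consecutive jobs. The \emph{age} of the machine is the time elapsed since the end of the maintenance, or since time zero if no maintenance has yet taken place.

Let $g,f:[0,\infty)\to[0,\infty)$ be non-decreasing and let $b>0$. If $J_j$ starts at age $t$, its actual processing time is
\begin{equation}
p_j=a_j+b\,g(t).
\end{equation}
A maintenance activity started at time $t$ lasts $f(t)$. The model of \cite{source} has $g(t)=t$ and $f(t)=\mu+\sigma t$.

The scheduler also chooses $0\leq q^{(1)}\leq q^{(2)}$. Job $J_j$ receives the due-window $[d_j^{(1)},d_j^{(2)}]=[p_j+q^{(1)},p_j+q^{(2)}]$, of size $D=q^{(2)}-q^{(1)}$. If it completes at time $C_j$, its earliness is $E_j=\max\{0,d_j^{(1)}-C_j\}$ and its tardiness is $T_j=\max\{0,C_j-d_j^{(2)}\}$. For given $\alpha,\beta,\gamma,\delta>0$, we minimize
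\begin{equation}
Z=\sum_{j=1}^n\bigl(\alpha E_j+\beta T_j+\gamma d_j^{(1)}+\delta D\bigr).
\end{equation}
In three-field notation the problem is $1\mid SLK,\,p_j=a_j+bg(t),\,ma\mid Z$. We abbreviate it to $\mathcal P(g,f)$. The numbers $a_1,\dots,a_n,b,\alpha,\beta,\gamma,\delta$ are always part of the input.

Throughout, \emph{piecewise linear} means continuous with finitely many affine pieces, all with rational coefficients. The subscript $[j]$ refers to the job in position $j$. We write $i$ for the number of jobs before the maintenance, with $i=n$ if there is none. Positions $1,\dots,i$ form the \emph{first block} and positions $i+1,\dots,n$ form the \emph{second block}.

\section{Properties of an optimal solution}
\label{sec3}

The first two lemmas eliminate the due-windows and idle time. They are versions of standard facts \cite{oron,source} and do not need concavity. Put
\begin{equation}
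\label{eq:c}
c_j=\min\{\alpha j+n\gamma,\ n\delta,\ \beta(n-j)\},\qquad \omega_j=c_j+\gamma\qquad(0\leq j\leq n).
\end{equation}
Note that $c_n=0$. Let $l$ be the least $j$ with $c_j=\beta(n-j)$. Let $k$ be the least $j$ with $c_j<\alpha j+n\gamma$ or $j=l$.

\begin{lemma}
\label{le1}
Consider a schedule with starting times $S_{[1]},\dots,S_{[n]}$, and put $S_{[0]}=0$. The choice $q^{(1)}=S_{[k]}$, $q^{(2)}=S_{[l]}$ is optimal for this schedule and gives
\begin{equation}
\label{eq:gaps}
Z=\gamma\sum_{j=1}^n p_{[j]}+\sum_{j=0}^{n-1}c_j\,(S_{[j+1]}-S_{[j]}).
\end{equation}
\end{lemma}

{\bf Proof:} We have $E_{[j]}=\max\{0,q^{(1)}-S_{[j]}\}$ and $T_{[j]}=\max\{0,S_{[j]}-q^{(2)}\}$. If $N(\tau)$ is the number of jobs started by time $\tau$, then
\[
Z=\gamma\sum_{j=1}^n p_{[j]}+\int_0^{q^{(1)}}(\alpha N(\tau)+n\gamma)\,d\tau+\int_{q^{(1)}}^{q^{(2)}}n\delta\,d\tau+\int_{q^{(2)}}^{\infty}\beta(n-N(\tau))\,d\tau .
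\]
Each integrand is at least $c_{N(\tau)}$, so \eqref{eq:gaps} is a lower bound. The three terms of the minimum in \eqref{eq:c} are respectively increasing, constant and decreasing in $j$. Hence the first attains the minimum for $j<k$, the second for $k\leq j<l$, and the third for $j\geq l$. The stated choice therefore attains the bound. \hfill $\Box$

Let $x_j$ be the normal processing time placed in position $j$. Write $r\prec j$ if $r<j$ and the two positions lie in the same block. Without idle time, the age $t_j$ at the start of position $j$ and the starting time $M$ of the maintenance are given by
\begin{equation}
\label{eq:age}
s_j=\sum_{r\prec j}x_r,\qquad t_j=s_j+b\sum_{r\prec j}g(t_r),\qquad M=\sum_{j=1}^i x_j+b\sum_{j=1}^i g(t_j).
\end{equation}
Define
\begin{equation}
\label{eq:Zi}
Z_i(x)=\sum_{j=1}^n\omega_j\bigl(x_j+bg(t_j)\bigr)+c_if(M).
\end{equation}
These formulas make sense for every $x\in[0,\infty)^n$. We call $x$ a \emph{sequence} if it is a permutation of $(a_1,\dots,a_n)$.

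\begin{lemma}
\label{le2}
For a given sequence $x$ and maintenance position $i$, the least total cost is $Z_i(x)$. It is attained by starting at time zero and inserting no idle time.
\end{lemma}

{\bf Proof:} Since $g$ is non-decreasing, induction along each block shows that, however idle time is inserted, position $j$ starts at age at least $t_j$ and the maintenance starts no earlier than $M$. Hence $p_{[j]}\geq x_j+bg(t_j)$. For $1\leq j<n$ the difference $S_{[j+1]}-S_{[j]}$ is at least $p_{[j]}$, and at least $p_{[j]}+f(M)$ if $j=i$. Also $S_{[1]}\geq0$. All these bounds are equalities when there is no idle time. Substituting them in \eqref{eq:gaps} gives \eqref{eq:Zi}. \hfill $\Box$

For the rest of this section, $i$ is fixed and $g$ and $f$ are concave.

\begin{lemma}
\label{le3}
The function $Z_i$ is concave on $[0,\infty)^n$.
\end{lemma}

{\bf Proof:} A non-decreasing concave function of a concave function is concave. By \eqref{eq:age} and induction, all $t_j$ and $g(t_j)$ are concave in $x$, and then so are $M$ and $f(M)$. The coefficients in \eqref{eq:Zi} are non-negative. \hfill $\Box$

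A sequence is determined by the sets of positions occupied by its $r$ longest jobs, for $r=1,\dots,n$. These sets are nested, and we relax this requirement. A \emph{layering} is a tuple $B=(B_1,\dots,B_n)$ of arbitrary subsets of $\{1,\dots,n\}$ with $|B_r|=r$. With $a_{n+1}=0$ and $\Delta_r=a_r-a_{r+1}\geq0$, define $x(B)$ by
\begin{equation}
x_j(B)=\sum_{r:\,j\in B_r}\Delta_r .
\end{equation}
The coordinates of $x(B)$ are non-negative and sum to $\sum_r r\Delta_r=A$. If $B_1\subset\dots\subset B_n$, then the position that first appears in $B_r$ receives the value $a_r$. Thus nested layerings give sequences, and every sequence arises in this way.

\begin{lemma}
\label{le4}
From any layering $B$ one can compute a sequence $x$ with $Z_i(x)\leq Z_i(x(B))$, using at most $n^3$ evaluations of $Z_i$ and polynomially many other operations.
\end{lemma}

{\bf Proof:} If $B$ is not nested, two of its sets are incomparable under inclusion. So there are positions $j,j'$ for which both
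\[
I=\{r: j\in B_r,\ j'\notin B_r\}\quad\text{and}\quad I'=\{r: j'\in B_r,\ j\notin B_r\}
\]
are non-empty. Form $B'$ from $B$ by replacing $j'$ with $j$ in every $B_r$ with $r\in I'$. Form $B''$ from $B$ by replacing $j$ with $j'$ in every $B_r$ with $r\in I$. Both are layerings. If $\xi$ is the vector with entry $1$ at $j$, entry $-1$ at $j'$ and zeros elsewhere, then
\[
x(B')=x(B)+\xi\sum_{r\in I'}\Delta_r,\qquad x(B'')=x(B)-\xi\sum_{r\in I}\Delta_r .
\]
Hence $x(B)$ lies on the segment between $x(B')$ and $x(B'')$. By Lemma~\ref{le3}, the cheaper of $B'$ and $B''$ costs no more than $B$. Replace $B$ by it and repeat.

To bound the number of steps, count for each position the sets that contain it, and add up the squares of these counts. Either replacement increases the total by $2|I||I'|\geq2$, and the total never exceeds $n^3$. So the layering is nested after at most $n^3/2$ steps. \hfill $\Box$

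It remains to minimize over layerings. List the positions in the \emph{folded order}
\begin{equation}
\label{eq:fold}
(\pi_1,\dots,\pi_n)=(1,2,\dots,i,\ n,n-1,\dots,i+1),
\end{equation}
and encode $B$ by the numbers $h_r(j)=|B_r\cap\{\pi_1,\dots,\pi_j\}|$. This identifies the layerings with the set $L$ of integer arrays $h$ satisfying
\begin{equation}
\label{eq:L}
h_r(0)=0,\qquad h_r(n)=r,\qquad h_r(j-1)\leq h_r(j)\leq h_r(j-1)+1\qquad(1\leq r,j\leq n).
\end{equation}
These conditions are preserved by the entrywise minimum $\wedge$ and the entrywise maximum $\vee$, so $L$ is a distributive lattice. We write $x(h)$ for $x(B)$.

A function $F$ on $L$ is \emph{submodular} if $F(h\wedge h')+F(h\vee h')\leq F(h)+F(h')$ for all $h,h'$. It is \emph{modular} if equality always holds. The next lemma is known (see \cite{topkis}). We include its proof because both directions of monotonicity are needed.

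\begin{lemma}
\label{le5}
Let $F:L\to[0,\infty)$ be submodular and either non-decreasing or non-increasing. Let $\varphi$ be non-decreasing and concave on $[0,\infty)$. Then $\varphi\circ F$ is submodular and is monotone in the same direction as $F$.
\end{lemma}

{\bf Proof:} Monotonicity is clear. Let $y_1=F(h)$ and $y_2=F(h')$. Let $y_0$ be the smaller and $y_3$ the larger of $F(h\wedge h')$ and $F(h\vee h')$. Monotonicity of $F$ gives $y_0\leq y_1,y_2$, and submodularity gives $y_3\leq y_1+y_2-y_0$. Therefore
\[
\varphi(y_3)\leq\varphi(y_1+y_2-y_0)\leq\varphi(y_1)+\varphi(y_2)-\varphi(y_0),
\]
where the second inequality follows from concavity. \hfill $\Box$

\begin{lemma}
\label{le6}
The function $h\mapsto Z_i(x(h))$ is submodular on $L$.
\end{lemma}

{\bf Proof:} For $0\leq j\leq n$, the partial sum
\[
P_j(h)=x_{\pi_1}(h)+\dots+x_{\pi_j}(h)=\sum_{r=1}^n\Delta_rh_r(j)
\]
is modular and non-decreasing. Each $x_j$ is a difference of two such sums, so $\sum_j\omega_jx_j$ is modular.

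In the first block, $s_j=P_{j-1}$. By \eqref{eq:age}, Lemma~\ref{le5} and induction on $j$, the functions $t_j$ and $g(t_j)$ are submodular and non-decreasing for $j\leq i$. The same then holds for $M=P_i+b\sum_{j\leq i}g(t_j)$ and for $f(M)$.

In the second block, the positions $i+1,\dots,j-1$ are the last $j-1-i$ entries of \eqref{eq:fold}. Hence
\[
s_j=A-P_{n-(j-1-i)}\qquad(j>i),
\]
which is non-negative, modular and non-increasing. The recursion \eqref{eq:age} for $t_j$ involves only the second block, because the maintenance resets the age. So the same induction shows that $t_j$ and $g(t_j)$ are submodular and non-increasing for $j>i$.

Thus \eqref{eq:Zi} is a modular function plus a non-negative combination of submodular functions. \hfill $\Box$

\begin{lemma}
\label{le7}
Let $\mathcal F$ be a family of subsets of a finite set $V$ that contains $V$ and is closed under union and intersection. Suppose we are given its least member and, for each element of $V$, its least member containing that element. Then a submodular function on $\mathcal F$ can be minimized with a number of function evaluations, arithmetic operations and comparisons polynomial in $|V|$. For rational values, it can be minimized in oracle time polynomial in $|V|$ and the maximum encoding length of a value.
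\end{lemma}

{\bf Proof:} This is submodular minimization over a ring family; see \cite{schrijver} and \cite[Chapter~10]{gls}. \hfill $\Box$

\section{Optimal solution}
\label{sec4}

To apply Lemma~\ref{le7}, take the integer triples
\[
V=\{(r,j,v): 1\leq r,j\leq n,\ 1\leq v\leq\min\{r,j\}\},
\]
and represent $h\in L$ by the set $\{(r,j,v)\in V: v\leq h_r(j)\}$. Then $|V|\leq n^3$, and $\wedge$ and $\vee$ become intersection and union. The array $h_r(j)=\min\{r,j\}$ represents $V$. By \eqref{eq:L}, the least array is $h^0_r(j)=\max\{0,r-n+j\}$. The least array containing $(r,j,v)$ agrees with $h^0$ outside row $r$, and in that row it is
\[
h_r(j')=\max\bigl\{h^0_r(j'),\ v-\max\{0,j-j'\}\bigr\}\qquad(0\leq j'\leq n).
\]
All the data required by Lemma~\ref{le7} are therefore explicit.

{\bf Algorithm~1.}

Step 1. Sort the jobs, and compute $\Delta_r$, $c_j$, $\omega_j$, $k$ and $l$.

Step 2. For each $i=1,\dots,n$, carry out Steps 3 and 4.

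Step 3. Using the folded order \eqref{eq:fold} and Lemma~\ref{le7}, find $h\in L$ minimizing $Z_i(x(h))$.

Step 4. Convert $h$ into a sequence $x^i$ by Lemma~\ref{le4}.

Step 5. Choose $i$ with the least $Z_i(x^i)$. Process $x^i$ without idle time, with the maintenance after position $i$ if $i<n$. Set $q^{(1)}=S_{[k]}$ and $q^{(2)}=S_{[l]}$.

\begin{theorem}
\label{th1}
Let $g,f:[0,\infty)\to[0,\infty)$ be non-decreasing and concave. Algorithm~1 solves $\mathcal P(g,f)$ with a number of arithmetic operations, comparisons and exact evaluations of $g$ and $f$ that is bounded by a polynomial in $n$ alone. If the data are rational and $g$ and $f$ are also piecewise linear, the problem is solvable in polynomial time, even when their pieces are part of the input.
\end{theorem}

{\bf Proof:} Step~3 is justified by Lemmas~\ref{le6} and~\ref{le7}. Every sequence comes from a layering, so the minimum found there is at most the cost of any sequence with maintenance position $i$. By Lemma~\ref{le4}, $x^i$ is then an optimal sequence for this $i$. Lemmas~\ref{le1} and~\ref{le2} show that Step~5 returns an optimal solution.

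Steps~3 and~4 are executed $n$ times, each time with polynomially many operations and evaluations of $Z_i$. Given $x$, one evaluation of $Z_i$ takes $O(n)$ operations and evaluations of $g$ and $f$, since $t_{j+1}=t_j+x_j+bg(t_j)$ within a block. For piecewise linear laws, each step of this recursion applies a rational affine map of polynomial encoding length. All values of $Z_i$ on $L$ therefore have polynomial length and are computed in polynomial time. \hfill $\Box$

Lemmas~\ref{le3}--\ref{le6} use no property of the coefficients in \eqref{eq:Zi} other than non-negativity. For a common due-window, the proof of Lemma~\ref{le1} with completion times in place of starting times gives the cost $\sum_jc_{j-1}p_{[j]}+c_if(M)$. Hence Theorem~\ref{th1} also holds for the problem of \cite{cyy} with concave laws. The proofs also allow each position to have its own non-decreasing concave law, so the machine may deteriorate differently after the maintenance.

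\section{Non-concave deterioration}
\label{sec5}

In this section $g$ and $f$ are fixed, non-decreasing and piecewise linear. We first isolate the part of the cost that is of first order in $b$. For a fixed rational $\lambda\geq0$, define
\begin{equation}
\label{eq:Phi}
\Phi_i(x)=\sum_{j=1}^n g(s_j)+\lambda\chi_if(x_1+\dots+x_i)-\lambda x_n,
\end{equation}
where $s_j$ is as in \eqref{eq:age}, $\chi_i=1$ for $i<n$, and $\chi_n=0$.

\begin{lemma}
\label{le8}
Given rational $a_1,\dots,a_n>0$ and a rational $\Phi^*$, the question whether $\Phi_i(x)\leq\Phi^*$ for some $i$ and some sequence $x$ reduces in polynomial time to $\mathcal P(g,f)$.
\end{lemma}

{\bf Proof:} Let $H$ be the least integer that bounds from above $1+\lambda$, $A$, $g(A+1)$, $f(A+1)$ and all slopes of $g$ and $f$. Let $Q$ be the product of the denominators of $\Phi^*$, $\lambda$, the $a_j$ and all coefficients of $g$ and $f$. Then $\Phi^*$ and the values $\Phi_i(x)$ at sequences are multiples of $1/Q$. Set
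\[
b=\frac1{12n^2H^3Q},\qquad \kappa=\lambda b+b^2,\qquad \alpha=\beta=1,\qquad \gamma=1-\kappa,\qquad \delta=\frac\kappa n .
\]
Since $0<\kappa\leq Hb<1$, we have $c_j=\kappa$ and $\omega_j=1$ for $1\leq j<n$, and $\omega_n=1-\kappa$. Thus
\[
Z_i(x)=A+b\sum_{j=1}^n g(t_j)+\kappa\bigl(\chi_if(M)-x_n-bg(t_n)\bigr).
\]
Put $M_0=x_1+\dots+x_i$. As $nbH\leq1$, induction in \eqref{eq:age} shows that all $t_j$ and $M$ are at most $A+1$, and that $t_j-s_j$ and $M-M_0$ lie in $[0,nbH]$. Now
\begin{align*}
Z_i(x)-A-b\Phi_i(x)={}&b\sum_{j=1}^n\bigl(g(t_j)-g(s_j)\bigr)+\lambda b\chi_i\bigl(f(M)-f(M_0)\bigr)\\
&+b^2\bigl(\chi_if(M)-x_n\bigr)-\kappa bg(t_n).
\end{align*}
The absolute value of the right side is at most $b^2(n^2H^2+nH^3+H+H^2)\leq4n^2H^3b^2=b/(3Q)$. Hence $\Phi_i(x)\leq\Phi^*$ if and only if $Z_i(x)\leq A+b\Phi^*+b/(2Q)$. \hfill $\Box$

\begin{theorem}
\label{th2}
Let $g,f:[0,\infty)\to[0,\infty)$ be fixed non-decreasing piecewise linear functions. The problem $\mathcal P(g,f)$ is NP-hard in each of the following cases:

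(a) $g$ is not concave;

(b) $g$ is concave and strictly increasing, and $f$ is not concave.
\end{theorem}

{\bf Proof:} We reduce the NP-complete problem \textsc{Partition} to the question in Lemma~\ref{le8}. An instance consists of non-negative integers $w_2,\dots,w_m$ with sum $W$. It asks for signs such that $\sum_{r=2}^m\pm w_r=0$.

\emph{Construction.} Let $t^*>0$ be a breakpoint at which the slope of $g$, in case (a), or of $f$, in case (b), increases. Let $g^-,g^+$ and $f^-,f^+$ be the left and right slopes of the two functions at $t^*$. By appending zeros to the instance, we may assume that $m$ exceeds any prescribed constant and is coprime to the denominator of $\tau/t^*$ for every breakpoint $\tau$ of $g$. Put $u=t^*/m$. Then $ru$ is not a breakpoint of $g$ for $1\leq r<m$. Let $g_r\geq0$ be the slope of $g$ at $ru$.

In case (a), set $\lambda=0$, $\eta=0$, $n=2m+2$ and $i^*=m+1$. In case (b), set $n=2m+1$ and $i^*=m$, and choose a fixed rational $\lambda>0$ and an integer $\eta>W$ of size $O(W+1)$ such that
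\begin{equation}
\label{eq:lambda}
\lambda f^-<g^-<\lambda f^+,\qquad 2\eta(g^--\lambda f^-)>\lambda f^-W .
\end{equation}
This is possible because $g^->0$ and $f^-<f^+$. In this case concavity also gives $g_r\geq g^-$.

In both cases let $w_1=\eta$ and $K=1+\eta+W$, and define $\Theta$ by $\sum_{r=1}^m(3^rK-\Theta)=-\eta$. Each job has normal processing time $u+\varepsilon e$, where $e$ is called its \emph{offset} and $\varepsilon>0$ is chosen below. For $r=1,\dots,m$ there is a pair of jobs with offsets
\[
e_r^{\pm}=3^rK-\Theta\pm w_r .
\]
The other $n-2m$ jobs have offset $e^*=3^{m+1}K-\Theta$. Thus $e_1^-\leq e_1^+<e_2^-\leq\dots\leq e_m^+<e^*$.

\emph{The maintenance position.} For $\varepsilon=0$, the value $\Phi_i(x)$ does not depend on the sequence. Call it $\Psi(i)$. We claim that $i^*$ is the unique minimizer of $\Psi$.

In case (a), if $|i-i^*|=v\geq1$, then
\[
\Psi(i)-\Psi(i^*)=\sum_{r=1}^v\bigl(g(t^*+ru)-g(t^*-(r-1)u)\bigr)>0,
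\]
because $g^+>0$.

In case (b), put $G(v)=\sum_{r=1}^v\bigl(g(t^*+ru)-g(t^*-ru)\bigr)$ for $0\leq v\leq m$. Concavity and monotonicity give $G(v)\geq g^-uv(v+1)/2$. We have
\begin{align}
\Psi(m-v)-\Psi(m)&=G(v)-\lambda\bigl(f(t^*)-f(t^*-vu)\bigr)&&(1\leq v<m),\label{eq:left}\\
\Psi(m+1+v)-\Psi(m)&=G(v)+\lambda\bigl(f(t^*+(v+1)u)-f(t^*)\bigr)&&(0\leq v<m),\label{eq:right}\\
\Psi(n)-\Psi(m)&=G(m)-\lambda f(t^*).\label{eq:none}
\end{align}
The difference \eqref{eq:right} is positive since $f^+>0$. Fix $\ell\in(0,t^*)$ such that $f$ is affine on $[t^*-\ell,t^*]$. If $vu\leq\ell$, then \eqref{eq:left} is at least $vu(g^--\lambda f^-)>0$. If $vu>\ell$, then $G(v)\geq g^-\ell^2m/(2t^*)$, which exceeds $\lambda f(t^*)$ once $m$ exceeds a constant. This covers \eqref{eq:none} and the remaining cases of \eqref{eq:left}, and proves the claim.

Let $U$ be the sum of the absolute values of all offsets, and let $\Lambda$ be the largest slope of $g$ and $f$. Then $|\Phi_i(x)-\Psi(i)|\leq\varepsilon U(n\Lambda+\lambda\Lambda+\lambda)$ for every $i$ and every sequence. Choose $\varepsilon$ so that this bound is less than half of $\min_{i\neq i^*}\Psi(i)-\Psi(i^*)$. Require also that $\varepsilon U$ be less than $u$, and less than every non-zero distance between one of the points $u,2u,\dots,mu$ and a breakpoint of $g$ or $f$. Such a rational $\varepsilon$ can be computed in polynomial time. All normal processing times are now positive, and every minimizer of $\Phi_i(x)$ has $i=i^*$. We fix $i=i^*$ from here on.

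\emph{The threshold.} For $0\leq r\leq m$, let $y_r$ and $z_r$ be the sums of the first $r$ offsets in the first and in the second block. Let $R_r$ be the sum of the $2r$ smallest offsets, and put
\[
X_r=y_r+z_r-R_r\geq0 .
\]
Write $y=y_m$ and $z=z_m$. Since $R_m=-2\eta$, we have $y+z=X_m-2\eta$. Call a sequence \emph{paired} if, for each $r\leq m$, pair $r$ occupies the $r$th positions of the two blocks. This is equivalent to $X_1=\dots=X_m=0$. A paired sequence has
\begin{equation}
\label{eq:paired}
y=-\eta\pm\eta+\sum_{r=2}^m\pm w_r,
\end{equation}
and every choice of signs occurs.

Let $\hat g(t)$ equal $g^-t$ for $t\leq0$ and $g^+t$ for $t\geq0$, and define $\hat f$ likewise. Set
\[
\Phi^*=\Psi(i^*)+\varepsilon\Bigl(\sum_{r=1}^{m-1}g_rR_r-2\eta g^--\lambda e^*\Bigr),\qquad \Gamma=\frac{\Phi_{i^*}(x)-\Phi^*}{\varepsilon}.
\]
By the choice of $\varepsilon$, each term of \eqref{eq:Phi} is given exactly by its one-sided linear expansion at $\varepsilon=0$. In case (b), the last job has offset $e^*-X_m$. We obtain
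\begin{equation}
\label{eq:Gamma}
\Gamma=\sum_{r=1}^{m-1}g_rX_r+
\begin{cases}
\hat g(y)+\hat g(z)&\text{in case (a)},\\
\lambda X_m+\lambda\hat f(y)+\hat g(z)+2\eta g^-&\text{in case (b)}.
\end{cases}
\end{equation}
If the \textsc{Partition} instance has a solution, then \eqref{eq:paired} gives a paired sequence with $y=0$ and $z=-2\eta$. It has $\Gamma=0$. It remains to show that any sequence with $\Gamma\leq0$ yields a solution.

\emph{The converse in case (a).} Here $y+z=X_m$, so
\[
\Gamma=\sum_{r=1}^{m-1}g_rX_r+g^-X_m+(g^+-g^-)\bigl(\max\{y,0\}+\max\{z,0\}\bigr).
\]
Thus $\Gamma\leq0$ forces $y,z\leq0$, and hence $y=z=X_m=0$. In particular, the two jobs with offset $e^*$ end the two blocks. Let $\nu_r\in\{-2,0,2\}$ be the number of jobs of pair $r$ in the first block minus the number in the second. Then $\sum_r\nu_r=0$, so
\[
0=y-z=K\sum_{r=1}^m\nu_r3^r+\sum_{r:\,\nu_r=0}\pm2w_r .
\]
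The first term is a multiple of $2K$, and the second has absolute value at most $2W<2K$. So both vanish. Uniqueness of balanced ternary expansions gives $\nu_r=0$ for all $r$. As $w_1=0$, the signs in the second term solve the instance.

\emph{The converse in case (b).} The first $r$ offsets of the first block and the first $r-1$ offsets of the second sum to at least $R_{r-1}+e_r^-$. Therefore $y_r-y_{r-1}\geq e_r^--X_{r-1}$. Summing over $r$ gives
\[
y\geq-2\eta-W-\sum_{r=1}^{m-1}X_r .
\]
Suppose that $z>0$. Using $\hat g(z)\geq0$, $\hat f(y)\geq f^-y$ and $g_r\geq g^-$ in \eqref{eq:Gamma}, we get
\[
\Gamma\geq(g^--\lambda f^-)\Bigl(2\eta+\sum_{r=1}^{m-1}X_r\Bigr)-\lambda f^-W>0
\]
by \eqref{eq:lambda}, a contradiction. So $z\leq0$ and $\hat g(z)=g^-(X_m-2\eta-y)$. Hence
\[
\Gamma=\sum_{r=1}^{m-1}g_rX_r+(\lambda+g^-)X_m+\bigl(\lambda\hat f(y)-g^-y\bigr).
\]
Every $X_r$ has a positive coefficient. By \eqref{eq:lambda}, the last term is positive unless $y=0$. So the sequence is paired and $y=0$. Since $\eta>W$, the sign of $\pm\eta$ in \eqref{eq:paired} must be positive, and the remaining signs solve the instance. \hfill $\Box$

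Theorems~\ref{th1} and~\ref{th2} together give the following classification.

\begin{corollary}
Let $g,f:[0,\infty)\to[0,\infty)$ be fixed piecewise linear functions, with $g$ strictly increasing and $f$ non-decreasing. Then $\mathcal P(g,f)$ is solvable in polynomial time if $g$ and $f$ are both concave, and is NP-hard otherwise.
\end{corollary}

\section{Numerical example}
\label{sec6}

The following instance is small enough to be checked by hand.

{\bf Example~1.} Let $n=4$ and $(a_1,a_2,a_3,a_4)=(4,3,2,1)$. Take $b=1$, $g(t)=\min\{t,3\}$ and $f(t)=\min\{1+t,4\}$. The unit costs are $\alpha=5$, $\beta=20$, $\gamma=1$ and $\delta=4$.

\textit{Solution:} From \eqref{eq:c} we get $(c_1,\dots,c_4)=(9,14,16,0)$, $(\omega_1,\dots,\omega_4)=(10,15,17,1)$, $k=3$ and $l=4$. The function $Z_i(x)-\gamma\sum_jx_j$ is strictly increasing in $x_1,x_2,x_3$ and independent of $x_4$, so the longest job goes last. Table~\ref{tbl1} lists the remaining candidates.

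\begin{table}[!htb]
\centering
\caption{The costs $Z_i(x)$ in Example~1. The least entry of each column is underlined.}
\label{tbl1}
\begin{tabular}{ccccc}
\hline
Normal processing times $x$ & $i=1$ & $i=2$ & $i=3$ & $i=4$\\ \hline
$(1,2,3,4)$ & 150 & 169 & 225 & 164\\
$(1,3,2,4)$ & 165 & \underline{166} & \underline{223} & \underline{162}\\
$(2,1,3,4)$ & \underline{137} & 179 & 235 & 174\\
$(2,3,1,4)$ & 167 & 173 & 231 & 170\\
$(3,1,2,4)$ & 139 & 186 & 243 & 182\\
$(3,2,1,4)$ & 154 & 183 & 241 & 180\\
\hline
\end{tabular}
\end{table}

For $i=1$, the folded order is $(1,4,3,2)$. To illustrate Lemma~\ref{le4}, take the layering with $B_1=\{4\}$, $B_2=\{1,4\}$ and $B_3=\{2,3,4\}$. It gives $x(B)=(2,2,2,4)$, which is not a sequence and costs $152$. The two replacements on positions $1$ and $2$ give $(3,1,2,4)$ and $(1,3,2,4)$, of costs $139$ and $165$, and the first is kept. The minimum over all layerings is $137$. It is attained by $B_1=\{4\}$, $B_2=\{3,4\}$ and $B_3=\{1,3,4\}$.

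The optimal solution has $x=(2,1,3,4)$, with maintenance from time $2$ to time $5$. The jobs start at times $(0,5,6,10)$ and have actual processing times $(2,1,4,7)$. The window parameters are $q^{(1)}=6$ and $q^{(2)}=10$. The four cost components are $35$, $0$, $38$ and $64$, so $Z=137$.

The column $i=4$ shows why positional weights do not suffice. Its unique optimal sequence $(1,3,2,4)$ is not V-shaped. If all normal processing times are tripled, every job but the first deteriorates by exactly $3$, and the unique optimal sequence for $i=4$ becomes $(9,6,3,12)$. The optimal order has changed although the ranking of the jobs has not.

\section{Conclusion}
\label{sec7}

With at most one maintenance activity, slack due-window assignment can be solved with polynomially many operations and function evaluations for all non-decreasing concave laws. For rational piecewise linear laws with strictly increasing job deterioration, concavity of both laws is also necessary for a polynomial-time algorithm, unless P${}={}$NP. We have not classified smooth non-concave laws, or a non-concave $f$ combined with a concave $g$ that is eventually constant.

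Two further questions remain. The first is to find an algorithm of low degree, since Algorithm~1 calls general submodular minimization on $O(n^3)$ elements. The second is the complexity of the concave problem with two maintenance activities. The folded order has only two ends, one for each block, so the proof of Lemma~\ref{le6} does not extend to three blocks.

\end{document}
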